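# Nearly Instance-Optimal Private Identity Testing for Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

For every product distribution $Q$ over finite alphabets, we determine how many samples an $\varepsilon$-differentially private algorithm ($\varepsilon\le1$) needs to decide whether an unknown product distribution equals $Q$ or is $\alpha$-far from it in total variation distance. Up to polylogarithmic factors and a constant-factor change in $\alpha$, the answer is
$$\frac{d_1^{1/2}}{\alpha^2}+\frac{d_2^{1/2}}{\alpha\varepsilon^{1/2}}+\frac{d_3^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon},$$
where $d_1,d_2,d_3$ are explicit functions of the sorted marginal probabilities of $Q$. Our tester runs in polynomial time. Earlier tight bounds covered balanced and extremely biased Boolean references, and in the balanced case used an inefficient tester. Our main tools are two convex programs of low worst-case sensitivity, one of which is an explicit Lipschitz extension of the usual quadratic test statistic.

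## 1 Introduction

In *identity testing*, an analyst holds a model $Q$ of a population and asks whether a sample is consistent with it. When each record describes a person, the answer should satisfy differential privacy [DMNS06].

Canonne, Kamath, McMillan, Ullman and Zakynthinou [CKMUZ20] began the study of this problem in high dimensions. They considered two kinds of Boolean product distributions: *balanced* ones, whose marginals are bounded away from $0$ and $1$, and *extreme* ones, whose marginals are $O(1/d)$. They conjectured that the two are equally hard to test. Narayanan [Nar22] showed that they are not, although their non-private sample complexities agree.

The cost of privacy therefore depends on features of $Q$ that neither the dimension nor the non-private complexity reveals. Moreover, a typical model has common attributes, rare attributes, and many in between. This paper answers two questions:

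1. Which features of a product distribution determine the cost of testing it privately?
2. Can an efficient algorithm achieve that cost for every product distribution?

### 1.1 Background: Private Identity Testing

Let $Q=Q_1\times\dots\times Q_d$, where each $Q_i$ is a distribution on a finite alphabet with at least two symbols. An *$(\alpha,\varepsilon)$-tester for $Q$* is an algorithm that is $\varepsilon$-differentially private on all inputs and has the following guarantee. Given i.i.d. samples from a product distribution $P$, with probability at least $2/3$ it accepts if $P=Q$ and rejects if $\mathrm{TV}(P,Q)\ge\alpha$. We assume $\varepsilon\le1$ throughout.

For extreme references, [CKMUZ20] obtain the worst-case sample complexity
$$\frac{d^{1/2}}{\alpha^2}+\frac{d^{1/2}}{\alpha\varepsilon^{1/2}}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\tag{1}$$
when $\varepsilon=\tilde\Omega(1/d)$, through an equivalence with univariate testing [ASZ18]. For balanced references, [Nar22] shows that the answer is (1) without its second term, up to logarithms. That upper bound is inefficient. The polynomial-time tester of [Nar22] uses $\tilde O(d^{1/2}/\alpha^2+d^{1/4}/(\alpha\varepsilon))$ samples.

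### 1.2 Our Results

#### 1.2.1 Arbitrary Product Distributions

A *cell* is a pair $(i,x)$ of a coordinate and a symbol with $Q_i(x)\le1/2$. List the probabilities of all cells, from all coordinates, as $q_1\ge q_2\ge\cdots$. Given $\tau>0$, let $r\ge 0$ be the least integer with $\sum_{j>r}q_j\le\tau$. Define three *effective dimensions*, all zero if $r=0$:
$$d_1=\max_{j\le r}\,j\min\{1,jq_j\}^2,\qquad d_2=\max_{j\le r}\,\min\{r-j+1,\,1/q_j\},\qquad d_3=\max_{j\le r}\,j\min\{1,jq_j\}.$$
Set
$$\Phi_\tau(Q,\alpha,\varepsilon)=\frac{d_1^{1/2}}{\alpha^2}+\frac{d_2^{1/2}}{\alpha\varepsilon^{1/2}}+\frac{d_3^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}.$$

**Theorem 1.1.** *For every product distribution $Q$ and all $\alpha,\varepsilon\in(0,1]$, there is an $(\alpha,\varepsilon)$-tester for $Q$ that uses $\tilde O(\Phi_{\alpha/100}(Q,\alpha,\varepsilon))$ samples. It runs in time polynomial in the sample size and the description of $Q$.*

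**Theorem 1.2.** *For every product distribution $Q$, $\alpha\le1/200$ and $\varepsilon\le1$, every $(\alpha,\varepsilon)$-tester for $Q$ uses $\Omega(\Phi_{100\alpha}(Q,\alpha,\varepsilon))$ samples.*

Here $\tilde O(\Phi)$ means $O(\Phi\log^{O(1)}(2\Phi))$, with no further dependence on the dimension or the alphabets. As in the non-private univariate theorem of Valiant and Valiant [VV17], the two bounds truncate $Q$ at different multiples of $\alpha$. Together they show that our tester at distance $\alpha$ is within a polylogarithmic factor of any tester designed for $Q$ at distance $\alpha/10^4$.

#### 1.2.2 Between Balanced and Extreme

The four-term shape of (1) thus holds for every reference, but each occurrence of $d$ is a different quantity. The table gives their orders of magnitude when $\tau$ is at most half the total mass of the cells.

| Reference | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|
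| Uniform on $\{\pm1\}^d$ | $d$ | $1$ | $d$ |
| $\mathrm{Ber}(q)^d$, $1/d\le q\le1/2$ | $d$ | $1/q$ | $d$ |
| $\mathrm{Ber}(s/d)^d$, $s\le1/2$ | $ds^2$ | $d$ | $ds$ |
| Uniform on $[k]^d$ | $kd$ | $k$ | $kd$ |

The second row locates the transition between the two known cases. The geometric mean of the first and third terms of $\Phi$, with weights $1/4$ and $3/4$, is $d^{3/8}/(\alpha^{3/2}\varepsilon^{1/2})$. So the balanced rate holds for all $\varepsilon$ as long as $q\gtrsim\alpha d^{-3/4}$. For smaller $q$, the term $1/(\alpha\sqrt{q\varepsilon})$ dominates at $\varepsilon=\alpha d^{-1/4}$.

#### 1.2.3 Gaussians

Combining Theorem 1.1 with the sign reduction of [CKMUZ20] attains, in polynomial time, the rate that [Nar22] proved optimal up to logarithms.

**Corollary 1.3.** *For $\alpha,\varepsilon\le1$, a polynomial-time $\varepsilon$-differentially private algorithm distinguishes $\mathcal N(0,I_d)$ from every $\mathcal N(\mu,I_d)$ with $\|\mu\|_2\ge\alpha$, using $\tilde O\big(\frac{d^{1/2}}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\big)$ samples.*

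#### 1.2.4 Consequences for Non-Private Testing

**Corollary 1.4.** *Theorems 1.1 and 1.2 hold for non-private testers, with $\varepsilon=1$. For every integer $k\ge1$, they hold with $\varepsilon=1/k$ for non-private testers that must succeed after an adversary inspects the sample and replaces up to $k$ records.*

We are not aware of an earlier characterization for all product references in total variation distance, even without privacy.

### 1.3 Techniques

**The right norm.** The distance between two product distributions is governed by a norm on their marginals that interpolates between $\ell_1$ and a weighted $\ell_2$ norm. This lets us group cells by probability and treat each group separately. Within a group, we subtract a synthetic null sample from each record to get vectors $Z_a$. The natural statistic is then $T=\sum_{a\ne b}\langle Z_a,Z_b\rangle$, whose worst-case sensitivity is too large.

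**An explicit Lipschitz extension.** Following [CKMUZ20], we want a low-sensitivity function that equals $T$ on typical data. We give each record a weight, require the weighted Gram matrix (with its diagonal removed) to have small operator norm, and charge for lowering weights. This program need not be convex in the weights, but we make it convex in their logarithms. Making one record negligible then costs $O(\log n)$, which bounds the sensitivity.

**Completing the square.** When cells are observed many times, the Gram matrix has large norm even under the null. We then search for a direction $\theta$ correlated with the data, and give record $a$ the reward $(1+\langle\theta,Z_a\rangle)^2$. The reward is nonnegative, so capping it from above bounds the sensitivity. A cap from above also preserves concavity of the semidefinite relaxation. The known null covariance nearly cancels the extra quadratic term.

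**Lower bounds from prediction.** We couple the null with a random alternative one record at a time. The cost of each step is the distance between $Q$ and the posterior predictive law of the next record. Two estimates of this distance give $d_2$ and $d_3$.

### 1.4 Related Work

Private identity testing on a finite domain was studied in [CDK17, ADR18, ASZ18], and our lower bounds use the coupling method of [ASZ18]. The sequential coupling goes back to Marton [Mar86]. Worst-case non-private bounds for product distributions appear in [CDKS17, DDK18, BGKV21].

Instance-optimal testing of one discrete dist§ribution is due to [VV17], from which we take tail truncation and paired perturbations. Zhang [Zha26] recently sharpened it. We take dyadic grouping from [DK16]. The $\ell_1$–$\ell_2$ interpolation norm is classical for sums of independent variables [JS89], and [BCG17] introduced it to distribution testing. Chhor and Carpentier [CC20] give non-private local minimax rates for binomial families separated in $\ell_t$ distance between parameters.

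Lipschitz extensions entered differential privacy in [BBDS13, KNRS13]. Making a function monotone and then charging for deletions appears, without polynomial running time, in [LRSS25]. Semidefinite programs with bounded contribution per record are used for private estimation in [HKM22]. Our two regimes and their regularity conditions parallel the robust Gaussian tester of [CHLLN23], whose guarantees are for contaminated random inputs and do not include privacy.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\lesssim$ for inequality up to an absolute constant.

### 2.1 Differential Privacy

An algorithm $A$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[A(X)\in O]\le e^\varepsilon\Pr[A(X')\in O]$ for all events $O$ and all datasets $X,X'$ differing in one record. The *sensitivity* of a statistic is its largest change on such a pair.

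We use the following standard facts [DR14]. Adding $\mathrm{Lap}(\Delta/\varepsilon)$ noise to a statistic of sensitivity $\Delta$ is $\varepsilon$-DP. Privacy parameters add under composition, but not across disjoint batches. Post-processing and independent randomization of each record preserve privacy.

Computing a statistic deterministically to additive error $1$ increases its sensitivity by at most $2$. All our thresholds have room for this error.

### 2.2 Concentration

**Lemma 2.1** ([Tro12, Tro16]). *Let $S_i$ be independent, centered, symmetric $N\times N$ matrices, and let $v=\|\sum_i\mathbb ES_i^2\|$.*

*(a) If $\|S_i\|\le L$ always, then $\|\sum_iS_i\|\lesssim\sqrt{v\ell}+L\ell$ with probability at least $1-2Ne^{-\ell}$.*

*(b) $\mathbb E\|\sum_iS_i\|\lesssim\sqrt{v\log 2N}+(\log 2N)(\mathbb E\max_i\|S_i\|^2)^{1/2}$.*

### 2.3 Distances Between Product Distributions

Let $\mathrm{Hel}^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. It is subadditive over products, does not increase under processing, and satisfies
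$$\frac12\sum_x\frac{(P(x)-P'(x))^2}{P(x)+P'(x)}\le \mathrm{Hel}^2(P,P').\tag2$$

For a vector $\delta$ indexed by cells, define
$$\|\delta\|_Q=\max\Big\{\langle h,\delta\rangle:\|h\|_\infty\le1,\ \sum_jq_jh_j^2\le1\Big\}=\min_{\delta=a+b}\Big\{\|a\|_1+\Big(\sum_j\frac{b_j^2}{q_j}\Big)^{1/2}\Big\}.$$
The two expressions agree by convex duality, with $b_j=0$ whenever $q_j=0$. The norm is monotone in each $|\delta_j|$.

**Lemma 2.2.** *Let $P$ be a product distribution with cell probabilities $p_j=q_j+\delta_j$. Then*
$$\tfrac1{32}\min\{1,\|\delta\|_Q\}\le\mathrm{TV}(P,Q)\le5\|\delta\|_Q.$$

*Proof.* For the upper bound, assume $\gamma=\|\delta\|_Q\le1/5$ and take an optimal decomposition. If a coordinate has a symbol of probability above $1/2$, extend $a$ and $b$ to it so that each sums to zero on that coordinate. By Cauchy–Schwarz, we now have $\|a\|_1\le2\gamma$ and $\sum b^2/q\le2\gamma^2$ over all symbols. Project each entry of $b$ onto the segment between $0$ and the entry of $\delta$, and adjust $a$. Both bounds are preserved.

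On coordinate $i$, the vector $Q_i+b_i$ is nonnegative and has mass $1+\mu_i$, where $|\mu_i|\le\|a_i\|_1\le2/5$. Let $P'_i$ be its normalization. Then $\mathrm{TV}(P,P')\le\|a\|_1\le2\gamma$ and $\sum_i\chi^2(P'_i\|Q_i)\le6\gamma^2$. Pinsker's inequality gives $\mathrm{TV}(P',Q)\le\sqrt3\gamma$.

For the lower bound, choose a feasible $h$ with all $h_j\delta_j\ge0$ and $\langle h,\delta\rangle=\gamma:=\min\{1,\|\delta\|_Q\}$. Extend it by zero to all symbols. Let $\gamma_i$ be the contribution of coordinate $i$ to $\gamma$. Put $S=\sum_ih(i,X_i)$ and $t=1/10$. Then
$$\frac{\mathbb E_Pe^{\mathrm itS}}{\mathbb E_Qe^{\mathrm itS}}=\prod_i(1+z_i),\qquad z_i=\frac{\sum_{j\text{ in coordinate }i}\delta_j(e^{\mathrm ith_j}-1)}{\mathbb E_Qe^{\mathrm ith(i,X_i)}}.$$
The numerator of $z_i$ is within $t^2\gamma_i/2$ of $\mathrm it\gamma_i$, and the denominator is within $t$ of $1$. Hence $|z_i-\mathrm it\gamma_i|\le2t^2\gamma_i$, and
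$$\Big|\prod_i(1+z_i)-1\Big|\ge\Big|\sum_iz_i\Big|-\Big(\sum_i|z_i|\Big)^2\ge0.065\gamma.$$
Since $\mathrm{Var}_QS\le1$, we have $|\mathbb E_Qe^{\mathrm itS}|\ge0.995$. Thus $2\,\mathrm{TV}(P,Q)\ge0.064\gamma$. ∎

## 3 Two Efficient Statistics with Low Sensitivity

### 3.1 A Lipschitz Extension for Quadratic Statistics

**Lemma 3.1.** *For $n\ge2$, there is a function $\hat T$ on symmetric matrices $K\in[-1,1]^{n\times n}$ with the following properties.*

1. *Changing one row and the corresponding column changes $\hat T$ by at most $6+50\log n$.*
2. *If $\|K\|\le1/2$ and $\|K\mathbf1\|_\infty\le1$, then $\hat T(K)=\mathbf1^\top K\mathbf1$.*
3. *$\hat T$ is computable to additive error $1$ in polynomial time.*

*Proof.* For $x\in[0,\infty)^n$, write $w_a=e^{-x_a}$ and $W=\mathrm{diag}(w)$. Define
$$\mathcal F_K=\{x\ge0:\|W^{1/2}KW^{1/2}\|\le1/2\},\qquad U_K(x)=\max_{0\le v\le w}\Big\{v^\top Kv+\sum_a\Big(4v_a-\frac{v_a^2}{w_a}\Big)\Big\},$$
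$$\hat T(K)=\min_{x\in\mathcal F_K}\{U_K(x)+5\|x\|_1\}-3n.$$
Increasing entries of $x$ preserves feasibility and cannot increase $U_K$. For feasible $x$, the inner objective is concave in $v$.

*Convexity.* Along any line $x+zh$, the matrix $W^{1/2}KW^{1/2}$ is analytic in $z\in\mathbb C$, and its norm depends only on $\mathrm{Re}\,z$. By the three-lines theorem, the norm is log-convex. So $\mathcal F_K$ is convex.

Fix $x\in\mathcal F_K$, a maximizer $v$, and a direction $h$. The vector $(e^{-th_a}v_a)_a$ is feasible for the inner problem at $x+th$. Let $f(t)$ be its objective value, so that $f(t)\le U_K(x+th)$, with equality at $t=0$. With $y_a=h_av_a$,
$$f''(0)=2y^\top Ky+\sum_ah_a^2v_a\Big(2(Kv)_a+4-\frac{v_a}{w_a}\Big).$$
Whenever $v_a>0$, optimality gives $2(Kv)_a+4\ge2v_a/w_a$. The sum is therefore at least $\sum_ay_a^2/w_a$. Feasibility gives $2y^\top Ky\ge-\sum_ay_a^2/w_a$, so $f''(0)\ge0$.

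Thus, on every segment in $\mathcal F_K$, the continuous function $U_K$ has nonnegative lower symmetric second derivative. It is therefore convex.

*Property 1.* Let $K,K'$ differ in row and column $a$, and let $x$ be optimal for $K$. Put $x'=x+\frac1n\mathbf1+(10\log n)e_a$. The weighted norm of $K'$ at $x'$ is at most $\frac12e^{-1/n}+\sqrt8\,n^{-9/2}\le\frac12$, so $x'\in\mathcal F_{K'}$. Also
$$U_{K'}(x')\le U_K(x')+4n^{-9}\le U_K(x)+1.$$
The penalty increases by $5+50\log n$. Exchanging $K$ and $K'$ gives the other direction.

*Property 2.* The point $x=0$ is feasible. There, the inner gradient at $v=\mathbf1$ is $2K\mathbf1+2\cdot\mathbf1\ge0$. So $v=\mathbf1$ is optimal, and $U_K(0)=\mathbf1^\top K\mathbf1+3n$. For $h\ge0$,
$$f'(0)=-\sum_ah_a\big(2(K\mathbf1)_a+3\big)\ge-5\|h\|_1.$$
By convexity, $x=0$ is a minimizer.

*Property 3.* The set $\mathcal F_K$ contains every $x\ge(\log 2n)\mathbf1$, and a minimizer has $\|x\|_1=O(n\log n)$. Membership is an eigenvalue computation. The function $U_K$ is $\mathrm{poly}(n)$-Lipschitz, and evaluating it on $\mathcal F_K$ is a concave quadratic program. The ellipsoid method applies [GLS88]. ∎

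### 3.2 A Semidefinite Statistic

Fix a $D\times D$ matrix $A\succeq0$ and $\lambda\ge1$. For $Z=(Z_1,\dots,Z_n)$ with $Z_a\in\{-1,0,1\}^D$, define
$$V(Z)=\min\Big\{\sum_a(1-w_a):w\in[0,1]^n,\ \sum_aw_aZ_aZ_a^\top\preceq A+\lambda I\Big\},$$
$$G(Z)=\max_{\theta,\ \Theta\succeq\theta\theta^\top}\Big\{\sum_a\min\{4,\,1+2\langle\theta,Z_a\rangle+Z_a^\top\Theta Z_a\}-\langle A+2\lambda I,\Theta\rangle\Big\}.$$
Both are semidefinite programs with polynomially bounded optimizers, so they can be approximated in polynomial time. The sensitivity of $V$ is at most $1$, because any one weight can be set to zero. That of $G$ is at most $4$, because each summand lies in $[0,4]$.

Draw independent uniform signs $\xi_a$, and let
$$H=G(Z)-G(\xi_1Z_1,\dots,\xi_nZ_n)+6V(Z).$$
For every choice of signs, $H$ has sensitivity at most $14$.

**Lemma 3.2.** *Let the $Z_a$ be i.i.d. with mean $\delta$ and probability mass function $\nu$. Put $\beta(z)=\frac{\nu(z)-\nu(-z)}{\nu(z)+\nu(-z)}$ and $\ell=10\log(2nD)$. Let $u\in[-1,1]^D$. Suppose that $\|Z_1\|^2\le B$ and $|\langle u,Z_1\rangle|\le1/2$ with probability at least $1-e^{-\ell}$, and that $\lambda^2\ge8\ell B(\|A\|+\lambda)$. Then*
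$$\mathbb EH\ge2n\langle u,\delta\rangle+u^\top(n\,\mathbb EZ_1Z_1^\top-A)u-2\lambda\|u\|^2-\frac{nB}\lambda\,\mathbb E\beta(Z_1)^2-1.$$

*Proof.* Write $\mathbb E'$ for expectation conditional on all the matrices $Z_aZ_a^\top$, and let $\beta_a=\beta(Z_a)$. Conditionally, each $Z_a$ is known up to its sign, the signs are independent, and $\mathbb E'Z_a=\beta_aZ_a$.

Choose optimal weights $w$ for $V$ as a function of these matrices. Set
$$R=\Big(A+2\lambda I-\sum_aw_aZ_aZ_a^\top\Big)^{-1},\qquad\text{so that}\quad 0\prec R\preceq I/\lambda.$$

We first bound the term with random signs. Use $\min\{4,y\}\le w_ay+4(1-w_a)$ and maximize the resulting quadratic. This gives
$$\mathbb E'G(\xi_1Z_1,\dots,\xi_nZ_n)\le4V+\sum_aw_a+\sum_aw_a^2Z_a^\top RZ_a.\tag3$$

For $G(Z)$, let $b=\sum_aw_aZ_a$, and take $\theta=R(b-\mathbb E'b)+u$ and $\Theta=\theta\theta^\top$. If $|\langle\theta,Z_a\rangle|\le1$ for every $a$, then no summand exceeds its cap, and
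$$G(Z)\ge F:=\sum_aw_a+2\langle\theta,b\rangle-\theta^\top R^{-1}\theta.$$
Expanding $F$ gives
$$\mathbb E'F=\sum_aw_a+\sum_aw_a^2(1-\beta_a^2)Z_a^\top RZ_a+\sum_aw_a\big(2\beta_a\langle u,Z_a\rangle+\langle u,Z_a\rangle^2\big)-u^\top(A+2\lambda I)u.\tag4$$

Suppose every record satisfies the two bounds in the hypothesis. This event is determined by the conditioning. Then
$$\sum_cw_c^2(Z_a^\top RZ_c)^2\le\frac{(\|A\|+\lambda)B}{\lambda^2}\le\frac1{8\ell}.$$
By Hoeffding's inequality, $|\langle\theta,Z_a\rangle|\le1$ for every $a$, except with conditional probability $2ne^{-\ell}$. Replacing $w_a$ by $1$ in the third sum of (4) changes it by at most $2V$. Also, $Z_a^\top RZ_a\le B/\lambda$.

Subtract (3) from (4), add $6V$, and average. The exceptional events have total probability at most $3ne^{-\ell}$. On them, the inequalities used fail by at most $6n^2D^2$ in total, since $G\ge0$, $F\le n+n^2D$, $Z_a^\top RZ_a\le D$ and $|\langle u,Z_a\rangle|\le D$. They therefore cost less than $1$. ∎

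## 4 Identity Testing for Flat Distributions

A *block distribution* on $\{0,1\}^D$ has a known partition of its entries into independent blocks. Each block contains at most one $1$, and contains a $1$ with probability at most $1/2$. Such a distribution is determined by its mean $p$.

The *flat* reference has $p=q\mathbf1$. Put $\delta=p-q\mathbf1$, and write $\|\delta\|_q$ for the norm of Section 2.3 with all weights equal to $q$. Let
$$s=Dq,\qquad\sigma=\min\{1,s\},\qquad m=\min\{D,1/q\},\qquad\ell=10\log(2nD).$$
The definition of the norm gives
$$\|\delta\|_q\le\sqrt m\,\|\delta\|,\qquad|\langle y,\delta\rangle|\le\|\delta\|_q\max\{\|y\|_\infty,\sqrt q\,\|y\|\}.\tag5$$

**Theorem 4.1.** *There is an absolute constant $C_2$ such that the following holds. If $\gamma\le1/2$ and*
$$n\ge C_2\ell^3\Big(\frac{(D\sigma^2)^{1/2}}{\gamma^2}+\frac{m^{1/2}}{\gamma\varepsilon^{1/2}}+\frac{(D\sigma)^{1/3}}{\gamma^{4/3}\varepsilon^{2/3}}+\frac1{\gamma\varepsilon}\Big),$$
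*then a polynomial-time $\varepsilon$-DP algorithm, given $n$ samples from a block distribution, distinguishes $\delta=0$ from $\gamma\le\|\delta\|_q\le2\gamma$ with probability at least $2/3$.*

We first dispose of sets of cells with small total mass.

**Lemma 4.2.** *Let a set of cells have reference mass at most $\gamma/4$, where $\gamma\le1$. An $\varepsilon$-DP test with $O(1/(\gamma\varepsilon))$ samples distinguishes the reference from any product distribution whose deviation on these cells has $\ell_1$ norm at least $\gamma$.*

*Proof.* A record hits the set with probability at most $\gamma/4$ in the first case, and at least $1-e^{-3\gamma/4}\ge\gamma/2$ in the second. Add Laplace noise to the number of such records and compare with $3n\gamma/8$. ∎

This proves Theorem 4.1 if $s\le\gamma/4$, so assume $s>\gamma/4$. Then (5) gives $\|\delta\|_1\le2\gamma\max\{1,\sqrt s\}\le8s$, and hence $\|p\|_1\le9s$.

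Choose constants $C_0,C_1,C_2$, each sufficiently large given the preceding ones. Set
$$B=C_0(s+\ell),\quad\omega=C_0(nq+\ell),\quad\kappa=\frac1{C_0\ell},\quad\lambda=C_1\ell\big(\sqrt{nqB}+\ell+nq\gamma\big),$$
$$S_1=\frac{n^2\gamma^2}{16\lambda m},\qquad S_0=\min\{S_1,\ \kappa n\gamma/2\}.$$
Write $a\gg b$ if $a/b$ can be made arbitrarily large by increasing $C_2$.

Since $m^2q\max\{1,s\}=D\sigma$, we have $\lambda m\lesssim\ell(\sqrt{\ell nD\sigma}+\ell m+n\gamma)$. The middle term can be dropped when $nq\ge64B$. The assumption on $n$ therefore gives
$$S_0\gg\ell^2/\varepsilon,\qquad\lambda S_1\gg n\sqrt{qs},\qquad\text{and, if }nq\ge64B,\quad S_0\gg\sqrt{n\sigma}.\tag6$$

> **Algorithm 1: Private testing of a flat reference**
>
> 1. Draw independent reference samples $X'_1,\dots,X'_n$. Set $Z_a=X_a-X'_a$.
> 2. **Dense case, $nq\ge64B$.** Let $A$ be $2n$ times the reference covariance. Reject if $H+\mathrm{Lap}(16/\varepsilon)>S_0/2$.
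> 3. **Sparse case, $nq<64B$.** Let $M_{ab}=\langle Z_a,Z_b\rangle$ for $a\ne b$, and $M_{aa}=0$. Let $K$ be $M/\lambda$ with entries clipped to $[-1,1]$. Compute
> $$V_0=\min\Big\{\sum_a(1-w_a):w\in[0,1]^n,\ \sum_aw_aX_{aj}\le\omega/4\ \text{ for all }j\Big\}.$$
> Reject if $V_0+\mathrm{Lap}(2/\varepsilon)>S_0/(C_1\ell)^2$ or $\hat T(K)+\mathrm{Lap}(14\ell/\varepsilon)>S_1$.
> 4. Otherwise accept.

The sensitivities of $H$, $V_0$ and $\hat T$ are at most $14$, $1$ and $6\ell$. So the algorithm is $\varepsilon$-DP, and it runs in polynomial time. It remains to prove accuracy.

### 4.1 The Dense Case

Under either hypothesis, Bernstein's inequality gives $\|Z_1\|^2\le B$ except with probability $e^{-\ell}/2$. Also $\Pr[Z_1\ne0]\le10\sigma$. The statistic $H$ is a function of the independent pairs $(Z_a,\xi_aZ_a)$ with bounded differences, so the Efron–Stein inequality gives $\mathrm{Var}\,H\lesssim n\sigma$.

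By (6) and Chebyshev's inequality, it suffices to show that $\mathbb EH\le1$ under the null and $\mathbb EH\ge S_0-1$ under the alternative.

**Completeness.** Each $Z_a$ is symmetric, so the two values of $G$ have equal expectation. Apply Lemma 2.1(a) to the centered versions of $Z_aZ_a^\top\mathbf 1\{\|Z_a\|^2\le B\}$, for which $v\le B\|A\|\le2nqB$. It shows that $V=0$ except with probability $(n+2D)e^{-\ell}$. Since $V\le n$, we get $\mathbb EH\le1$.

**Soundness.** Let $u_j$ be $n\delta_j/(4\lambda)$ clipped to $[-\kappa,\kappa]$, and put
$$S=n\langle u,\delta\rangle=\sum_j\min\Big\{\frac{n^2\delta_j^2}{4\lambda},\ \kappa n|\delta_j|\Big\}.$$
By (5), either the entries of $\delta$ where clipping occurs have $\ell_1$ norm at least $\gamma/2$, or the others have Euclidean norm at least $\gamma/(2\sqrt m)$. Thus $S\ge S_0$.

We check the hypotheses of Lemma 3.2. By (5) and the choice of $\lambda$,
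$$q\|u\|^2\le\frac{nq}{4\lambda}\langle u,\delta\rangle\le\kappa\max\{\kappa,\sqrt q\,\|u\|\}.$$
Hence $\sqrt q\,\|u\|\le\kappa$ and $\langle u,\delta\rangle\le\kappa$. The variable $\langle u,Z_1\rangle$ is a sum over independent blocks of terms bounded by $2\kappa$. Its variance is at most $\sum_j(p_j+q)u_j^2\le3\kappa^2$. By Bernstein's inequality, it lies in $[-1/2,1/2]$ except with probability $e^{-\ell}/2$. The condition on $\lambda$ holds because $\lambda\ge C_1\ell\sqrt{nqB}\ge8C_1\ell B$.

We now bound the three losses in that lemma. First, $2\lambda\|u\|^2\le S/2$.

Second, write $\langle\cdot,\cdot\rangle_i$ for the inner product on block $i$. Since every $u_j\delta_j\ge0$,
$$u^\top(n\,\mathbb EZ_1Z_1^\top-A)u=n\Big(\langle u,\delta\rangle^2+\sum_j\delta_ju_j^2-\sum_i\langle u,\delta\rangle_i\langle u,p+q\mathbf1\rangle_i\Big)\ge-2\kappa S\ge-\frac S4.$$

Third, negating $Z_1$ amounts to swapping $X_1$ and $X_1'$. By (2), $\mathbb E\beta(Z_1)^2$ is at most twice the sum of the squared Hellinger distances between corresponding blocks. Within a block, the all-zero outcome contributes no more than the other outcomes together, because it has probability at least $1/2$ under both laws. Therefore
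$$\mathbb E\beta(Z_1)^2\le4\sum_j(\sqrt{p_j}-\sqrt q)^2\le4\sum_j\min\{\delta_j^2/q,\ |\delta_j|\}.$$
As $nq\ge64B$ and $\lambda\ge16B/\kappa$, a termwise comparison gives $nB\,\mathbb E\beta(Z_1)^2/\lambda\le S/4$.

Lemma 3.2 now gives $\mathbb EH\ge S-1\ge S_0-1$.

### 4.2 The Sparse Case

Call a block distribution *tame* if $\|\delta\|_q\le1$ and $np_j\le\omega$ for every $j$. The null is tame.

**Lemma 4.3.** *In the sparse case, samples from a tame distribution satisfy $\hat T(K)=\mathbf1^\top M\mathbf1/\lambda$ with probability at least $0.95$.*

*Proof.* Put $\pi=p+q\mathbf1$ and $\rho^2=nqs+\omega^2$. Taking $y=\delta$ in (5) shows that $\|\delta\|^2\le\omega/n$. Since $\|\pi\|^2\le8qs+2\|\delta\|^2$ and $\|\pi\|_\infty\le2\omega/n$,
$$n\|\pi\|^2+n^2\|\pi\|_\infty\|\delta\|^2\lesssim\rho^2.\tag7$$
Let $N_j=\sum_a|Z_{aj}|$. Binomial tail bounds give $\mathbb E\max_jN_j^2\lesssim\omega^2$.

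*Operator norm.* Write $M=\sum_iM_i$ as a sum over independent blocks. Each $Z_a$ has at most two nonzero entries per block. So $\|M_i\|\le2\max_jN_j$, and the second-moment matrix $\Gamma_i$ of block $i$ is at most $2\,\mathrm{diag}(\pi)$ restricted to that block.

The diagonal entries of $\mathbb EM_i^2$ equal $(n-1)\|\Gamma_i\|_F^2$. Its other entries equal $(n-2)\langle\delta,\Gamma_i\delta\rangle_i$. By (7), $\|\sum_i\mathbb EM_i^2\|\lesssim\rho^2$. Also $\|\mathbb EM\|\le n\|\delta\|^2\le\omega$. Lemma 2.1(b) gives $\mathbb E\|M\|\lesssim\ell\rho$.

*Row sums.* Let $Y=\sum_aZ_a$. By (7) and Markov's inequality, with probability $0.98$ we have $\max_jN_j\lesssim\rho$ and $\sum_j\pi_j(Y_j^2+N_j)\lesssim\rho^2$. On this event, each vector $y=Y-Z_a$ satisfies
$$\|y\|_\infty\lesssim\rho,\qquad\sum_j\pi_jy_j^2\lesssim\rho^2.$$
For any fixed such $y$, (5) and Bernstein's inequality give $|\langle Z_a,y\rangle|\lesssim\ell\rho$, except with probability $e^{-\ell}$. Since $Z_a$ is independent of $Y-Z_a$, a union bound gives $\|M\mathbf1\|_\infty\lesssim\ell\rho$ with probability $0.97$.

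Finally, $nq<64B$ implies $\ell\rho/\lambda\le9C_0/C_1$. For large $C_1$, with probability $0.95$ we therefore have $\|M/\lambda\|\le1/2$ and $\|M\mathbf1/\lambda\|_\infty\le1$. No entry is clipped, and Lemma 3.1 applies. ∎

Let $T=\mathbf1^\top M\mathbf1$ and $\Sigma=\mathrm{Cov}(Z_1)\preceq\mathrm{diag}(\pi)$. For a tame distribution, $\mathbb ET=n(n-1)\|\delta\|^2$ and
$$\mathrm{Var}\,T=2n(n-1)\,\mathrm{tr}\,\Sigma^2+4n(n-1)^2\delta^\top\Sigma\delta\lesssim n^2qs+\omega\,\mathbb ET.\tag8$$

**Completeness.** A Chernoff bound gives $V_0=0$ with probability $0.99$. By (6), (8) and Lemma 4.3, $\hat T(K)\le S_1/2$ with probability $0.9$. By (6), both noise terms are below half their thresholds in absolute value with probability $0.99$.

**Soundness.** Let $L=\{j:np_j>\omega\}$. On $L$ we have $\delta_j\ge q$. So (5) gives $\delta(L)\le\max\{1,\sqrt{\delta(L)}\}$, and hence $p(L)\le2\delta(L)\le2$. There are two cases.

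*Case 1: $np(L)\ge S_0/(C_1\ell)$.* With probability $0.99$, every $j\in L$ occurs at least $np_j/2$ times, and no record has more than $C_0\ell$ ones in $L$. A feasible $w$ must remove weight at least $np_j/4$ from each such column. Thus
$$V_0\ge\frac{np(L)}{4C_0\ell}\ge\frac{2S_0}{(C_1\ell)^2},$$
and the first test rejects with probability at least $0.9$.

*Case 2: $np(L)<S_0/(C_1\ell)$.* For the analysis only, keep each occurrence of $j\in L$ with probability $q/p_j$. The resulting distribution is tame. Its deviation $\delta'$ has $\|\delta'\|_q\ge\gamma-p(L)\ge\gamma/2$, so (5) gives $\mathbb ET\ge3\lambda S_1$. By (6), (8), Lemma 4.3 and $\omega\lesssim\lambda$, the modified sample has $\hat T\ge2S_1$ with probability $0.9$.

With probability $0.99$, the modification changes at most $100S_0/(C_1\ell)$ records. By Lemma 3.1, it then changes $\hat T$ by at most $S_1/2$. So the second test rejects the original sample with probability at least $2/3$. This proves Theorem 4.1. ∎

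## 5 From Flat to Arbitrary Product Distributions

*Proof of Theorem 1.1.* Take $\tau=\alpha/100$. The *tail* consists of the cells with $j>r$ or $q_j\le\alpha/(100r)$, and has mass at most $\alpha/50$. Test it using Lemma 4.2 with parameter $\alpha/10$. If $r=0$, this is the only test.

Partition the other cells into at most $b=\lceil\log_2(100r/\alpha)\rceil$ groups, according to the intervals $(2^{-t-1},2^{-t}]$ containing $q_j$. Put $\gamma=\alpha/(40b)$. For a group of $D$ cells with index $t$, set $q=2^{-t-2}$ and proceed as follows.

1. Encode each record by its indicators on these cells. Keep a $1$ in cell $j$ with probability $q/q_j\in[1/4,1/2]$. This produces a block distribution, and maps $Q$ to the flat reference.
2. For each integer $0\le g\le\log_2(D/\gamma)$, dilute the signal: independently keep each block with probability $2^{-g}$, and otherwise resample it from the flat reference. This multiplies the deviation by $2^{-g}$. Run Algorithm 1 on the result.

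There are $O(\log^2((r+2)/\alpha))$ tests. Amplify each by majority vote so that their error probabilities sum to at most $1/3$. Use a fresh batch for every run, and reject if any amplified test rejects. Privacy, running time and completeness follow.

**Soundness.** If $\mathrm{TV}(P,Q)\ge\alpha$, then $\|\delta\|_Q\ge\alpha/5$ by Lemma 2.2. By the triangle inequality, either the tail has $\ell_1$ deviation at least $\alpha/10$, or some group has deviation of norm at least $4\gamma$.

The tail test detects the first case. In the second, the deviation after Step 1 has $\|\cdot\|_q$-norm between $\gamma$ and $D$. Some dilution puts it in $[\gamma,2\gamma]$, and that test rejects.

**Sample complexity.** Suppose a group consists of cells $j_1,\dots,j_2$. Then $D\le j_2\le r$ and $q\le q_{j_2}$, so $D\sigma^2\le d_1$ and $D\sigma\le d_3$. Also
$$m\le\min\{r-j_1+1,\ 4/q_{j_1}\}\le4d_2.$$
The total is therefore $\Phi=\Phi_\tau(Q,\alpha,\varepsilon)$ times a polynomial in $\log(2\Phi)$ and $\log(r+2)$.

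To remove the dependence on $r$, take $j=\lceil r/2\rceil$. If $jq_j\ge1$ then $d_1\ge r/2$, and otherwise $d_2\ge r/2$. In both cases $r\le2\Phi^2$. ∎

*Proof of Corollary 1.3.* Replace every coordinate by its sign. The null becomes uniform on $\{\pm1\}^d$, and the cell probabilities of coordinate $i$ deviate by $\Omega(\min\{1,|\mu_i|\})$. Thus $\|\delta\|_Q\ge\|\delta\|\gtrsim\alpha$. Apply Lemma 2.2 and Theorem 1.1, with $d_1,d_3\le2d$ and $d_2\le2$. ∎

## 6 Lower Bounds

The acceptance probability of an $\varepsilon$-DP algorithm changes by at most $\varepsilon$ when one record changes. Suppose a tester uses $n$ samples, and couple $X\sim Q^n$ with $n$ samples $Y$ from a randomly chosen $\alpha$-far product distribution. Then, as in [ASZ18],
$$\mathbb E\,|\{a:X_a\ne Y_a\}|\ge\frac1{3\varepsilon}.\tag9$$

**Lemma 6.1.** *Let $\alpha\le1/32$, and let $\delta$ satisfy $0\le\delta_j\le q_j$ and $\|\delta\|_Q\ge96\alpha$. The sample size $n$ of any $(\alpha,\varepsilon)$-tester for $Q$ satisfies*
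$$n^2\sum_j\frac{\delta_j^4}{q_j^2}\gtrsim1,\qquad n^2\|\delta\|^2\gtrsim\frac1\varepsilon,\qquad n^{3/2}\|\delta\|_Q\max_j\frac{\delta_j}{\sqrt{q_j}}\gtrsim\frac1\varepsilon,$$
*where $j$ ranges over cells with $\delta_j>0$. The first inequality does not require privacy.*

*Proof.* In each coordinate, order the symbols $x_0,x_1,\dots$ by decreasing probability. For $l\ge1$, the *partner* of $x_l$ is $\{x_{l-1}\}$. If $x_0$ is a cell, its partner is the set of all other symbols. Every cell $j$ has a partner of mass $q'_j\ge q_j$.

Divide the cells into three classes: $l=0$, $l$ odd, and $l$ positive and even. Within a class, the sets formed by a cell and its partner are disjoint. Restrict $\delta$ to a class on which its norm is at least $32\alpha$. This only decreases the three left-hand sides.

For $\zeta$ with entries in $[-1,1]$, define the product distribution $P_\zeta$ by adding $\zeta_j\delta_j$ to cell $j$ and removing that mass proportionally from its partner. Choose the $\zeta_j$ to be independent uniform signs. By Lemma 2.2, $P_\zeta$ is always $\alpha$-far from $Q$.

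For the first inequality, let $\zeta'$ be an independent copy. Then
$$1+\chi^2(\mathbb EP_\zeta^n\,\|\,Q^n)=\mathbb E\prod_i\Big(1+\sum_{j\text{ in coordinate }i}\zeta_j\zeta'_j\delta_j^2\Big(\frac1{q_j}+\frac1{q'_j}\Big)\Big)^n\le\prod_j\cosh\frac{2n\delta_j^2}{q_j}\le\exp\Big(2n^2\sum_j\frac{\delta_j^4}{q_j^2}\Big).$$
Testing requires this divergence to be bounded away from zero.

For the other two, observe that the likelihood factors over the signs. They therefore remain independent given any $t<n$ records. Since $P_\zeta$ is affine in each sign, the predictive law of the next record is $P_{\bar\zeta}$, where $\bar\zeta$ is the posterior mean.

Revealing the other signs does not change $\bar\zeta_j$. With those signs fixed, let $P_\pm$ be the two possible laws. Then, using (2),
$$\mathbb E|\bar\zeta_j|=\mathrm{TV}(P_+^t,P_-^t)\le2n\delta_j,\qquad\mathbb E\bar\zeta_j^2\le\mathrm{Hel}^2(P_+^t,P_-^t)\le4n\delta_j^2/q_j.$$

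The perturbation on the partners has norm at most that on the cells, because $q'_j\ge q_j$. So Lemma 2.2 gives $\mathrm{TV}(P_{\bar\zeta},Q)\le10\|(\bar\zeta_j\delta_j)_j\|_Q$. We can bound this norm by the $\ell_1$ norm. Alternatively, we can multiply an optimal decomposition of $\delta$ entrywise by $\bar\zeta$ and apply Jensen's inequality. These two bounds give
$$\mathbb E\,\mathrm{TV}(P_{\bar\zeta},Q)\le20\min\Big\{n\|\delta\|^2,\ \sqrt n\,\|\delta\|_Q\max_j\frac{\delta_j}{\sqrt{q_j}}\Big\}.$$

Generate $(X_a,Y_a)$ in order, each time optimally coupling $Q$ with the predictive law given $Y_1,\dots,Y_{a-1}$. The expected number of disagreements is at most $n$ times the last bound. Apply (9). ∎

*Proof of Theorem 1.2.* Put $\tau=100\alpha\le1/2$.

**The term $1/(\alpha\varepsilon)$.** Move one marginal toward the point mass on its least likely symbol, until it is at distance $\alpha$. Coupling records independently gives $n\alpha\gtrsim1/\varepsilon$ by (9).

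**The terms with $d_1$ and $d_3$.** Fix $j\le r$ and let $\sigma=\min\{1,jq_j\}$. By Lemma 6.1, it suffices to find $0\le\delta\le q$ with
$$\tau\le\|\delta\|_Q\le2\tau,\qquad\sum_i\frac{\delta_i^4}{q_i^2}\le\frac{2\tau^4}{j\sigma^2},\qquad\max_i\frac{\delta_i^2}{q_i}\le\frac{\tau^2}{j\sigma}.\tag{10}$$

If $\sigma\ge\tau$, set $\delta_i=\tau\max\{\sqrt{q_i/j},\,1/j\}$ on the first $j$ cells, and zero elsewhere. Then $\delta_i\le q_i$, and the last two bounds in (10) hold. The vector $h_i=\min\{1,(jq_i)^{-1/2}\}$ on these cells shows that $\|\delta\|_Q\ge\tau$. Splitting the cells by which term attains the maximum shows that $\|\delta\|_Q\le2\tau$.

If $\sigma<\tau$, then $q_j=\sigma/j<\tau$. The cells from $j$ onward have mass greater than $\tau$, so some subset of them has mass in $[\tau,2\tau]$. Set $\delta_i=q_i$ on that subset and zero elsewhere. Its indicator is a feasible $h$, so $\|\delta\|_Q$ equals its mass. The other two quantities are at most $2\tau\sigma/j$ and $\sigma/j$, which gives (10).

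**The term with $d_2$.** Assume $r\ge1$ and let $m=\lfloor d_2\rfloor\ge1$. Each of the cells $r-m+1,\dots,r$ has probability at most $1/m$. If $q_r\ge\tau/m$, set $\delta_i=\tau/m$ on these cells. Otherwise, set $\delta_i=q_i$ on a subset of the cells from $r$ onward with mass in $[\tau,2\tau]$.

In both cases $\delta\le q$, $\|\delta\|_Q\ge\tau$ and $\|\delta\|^2\le2\tau^2/m$. Lemma 6.1 gives $n\gtrsim\sqrt m/(\tau\sqrt\varepsilon)$. ∎

*Proof of Corollary 1.4.* A non-private tester can be made $1$-DP at constant-factor cost, by taking a noisy majority over disjoint batches. This gives the first claim.

For the second, amplify the tester of Theorem 1.1 to error $1/10$, with privacy parameter $1/(10k)$. Replacing $k$ records increases its error by at most $1/10$.

Conversely, suppose a coupling as in (9) has at most $k/10$ expected disagreements. An adversary can then turn $Y$ into $X$ with probability at least $0.9$, which defeats every tester. So (9) holds with $k/10$ on the right, and this was the only use of privacy in the lower bound. ∎

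Two gaps remain between Theorems 1.1 and 1.2: the polylogarithmic factor and the difference in truncation levels. We leave open a characterization up to constant factors at a fixed distance, and whether the convex programs can be replaced by a nearly linear-time algorithm.

## References

- [ADR18] M. Aliakbarpour, I. Diakonikolas, R. Rubinfeld. Differentially private identity and equivalence testing of discrete distributions. ICML 2018.
- [ASZ18] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS 2018.
- [BBDS13] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.
- [BCG17] E. Blais, C. Canonne, T. Gur. Distribution testing lower bounds via reductions from communication complexity. CCC 2017.
- [BGKV21] A. Bhattacharyya, S. Gayen, S. Kandasamy, N. V. Vinodchandran. Testing product distributions: a closer look. ALT 2021.
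- [CC20] J. Chhor, A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.
- [CDK17] B. Cai, C. Daskalakis, G. Kamath. Priv'IT: private and sample efficient identity testing. ICML 2017.
- [CDKS17] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing Bayesian networks. COLT 2017.
- [CHLLN23] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. FOCS 2023.
- [CKMUZ20] C. Canonne, G. Kamath, A. McMillan, J. Ullman, L. Zakynthinou. Private identity testing for high-dimensional distributions. NeurIPS 2020; arXiv:1905.11947.
- [DDK18] C. Daskalakis, N. Dikkala, G. Kamath. Testing Ising models. SODA 2018.
- [DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
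- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- [HKM22] S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022.
- [JS89] W. Johnson, G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. Annals of Probability, 1989.
- [KNRS13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.
- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.
- [Nar22] S. Narayanan. Private high-dimensional hypothesis testing. COLT 2022; arXiv:2203.01537.
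- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- [Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- [VV17] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM Journal on Computing, 2017.
- [Zha26] X. Zhang. Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951.
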